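# Large Deviations in the Smoothed Analysis of the Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Menon and Trogdon (2016) bounded the moments of the conjugate gradient halting time for $A+\sigma^2H$, where $0\le A\le I$ and $H$ is a normalized complex Wishart matrix with an $N\times(N+\alpha)$ Gaussian factor. We determine how far the resulting tail bound can be improved. We assume exact arithmetic, fixed $\sigma$, $\alpha\asymp N^\gamma$ with $0<\gamma<1$, and an energy-norm tolerance between a negative power of $N$ and $1/2$. Suppose $k$ lies between $N/\alpha$ and $N$, is separated from both by a power of $N$, and satisfies $k/\alpha\to s\in[0,\infty]$. Then the worst-case probability of running for $k$ steps is $\exp(-(\Phi_\sigma(s)+o(1))\alpha^2k/4N)$, with $\Phi_\sigma$ given explicitly by elliptic integrals. For $s=\infty$ the zero matrix attains this rate. For $s=0$ and $\sigma^2<2$ we construct low-rank matrices that are exponentially more likely to be slow. For fixed tolerance we also locate the threshold of the exponential generating function.

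## 1 Introduction

A smoothed analysis asserts that, after a random perturbation, difficult inputs are rare. A bound on the expected run time says little about how rare they are, or about which inputs produce them most often. Menon and Trogdon [20] gave a smoothed analysis of the conjugate gradient algorithm under perturbations from the Laguerre unitary ensemble (LUE). They showed that long runs have probability smaller than any power of the dimension. They left the exponential generating function of the halting time open, because their argument passes through the condition number, which has only finitely many moments.

This paper finds the exact exponential rate of the probability of a long run, together with matrices that attain it. We first recall the algorithm and the model, and then state the results.

### 1.1 The conjugate gradient algorithm

Let $M>0$ be an $N\times N$ matrix, let $\|b\|_{\ell^2}=1$, and put $\|u\|_{w^{-1}}^2=u^*M^{-1}u$. We work in exact arithmetic with initial guess $0$. The $k$th residual is $r_k=p(M)b$, where $p$ minimizes $\|p(M)b\|_{w^{-1}}$ among polynomials of degree at most $k$ with $p(0)=1$. Thus $\|r_k\|_{w^{-1}}$ is the energy norm of the error. The halting times of [20] are
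$$\tau_\epsilon=\min\{k:\|r_{k+1}\|_{\ell^2}\le\epsilon\},\qquad \tau_{w,\epsilon}=\min\{k:\|r_{k+1}\|_{w^{-1}}\le\epsilon\|r_0\|_{w^{-1}}\}.$$
Both are less than $N$, and both are unchanged when $M$ is rescaled.

For a finite set $S\subset(0,\infty)$ define
$$\mathcal E_k(S)=\min_{\deg p\le k,\ p(0)=1}\ \max_{x\in S}|p(x)|,$$
and write $\mathcal E_k(M)$ when $S$ is the spectrum of $M$. For $\epsilon<1$,
$$\tau_{w,\epsilon}\ge k\ \Rightarrow\ \mathcal E_k(M)>\epsilon,\qquad \tau_\epsilon\ge k\ \Rightarrow\ \mathcal E_k(M)>\epsilon/\sqrt{k+1}.\tag{1.1}$$
The second implication holds because every admissible $p(M)b$ is an affine combination of the orthogonal vectors $r_0,\dots,r_k$; see [6, Theorem 5.13].

### 1.2 Smoothed analysis

Fix $c,\sigma>0$ and $0<\gamma<1$. Let
$$\alpha=\lfloor\sqrt{4c}\,N^\gamma\rfloor,\qquad \nu=4N+2\alpha+2,\qquad H=XX^*/\nu,$$
where $X$ is an $N\times(N+\alpha)$ matrix of iid standard complex normals. Halting times refer to $M=A+\sigma^2H$ unless stated otherwise. The symbol $\sup_{A,b}$ ranges over deterministic $0\le A\le I$ and unit vectors $b$.

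For $\gamma\le1/2$, [20, Theorem 1.1] bounds each moment of $\tau_{w,\epsilon}$ on the scale $N^{1-\gamma}$, and each moment of $\tau_\epsilon$ on the scale $N^{1-\gamma}\log N$. Hence $\mathbb P(\tau_\epsilon\ge N^{1-\lambda})$ decays faster than any power of $N$ when $\lambda<\gamma$ [20, Remark 1.2]. The range $\gamma>1/2$ and the generating function are raised in [20, Remarks 1.3 and 1.4].

The proof in [20] rests on estimates for the condition number from [10]. The condition number of $H$ has a polynomial tail with exponent of order $\alpha$ [7], so that route cannot give a probability below $\exp(-O(\alpha\log N))$. The smoothed bounds on the mean in [5] and, more recently, in [9] also use condition numbers. Smoothed lower bounds for general matrix-vector algorithms, in a different perturbation model, appear in [12].

Finer results are known in the average case. For proportional dimensions and fixed tolerance the halting time is almost deterministic [11, 14, 21]. For $A=0$, Paquette and Trogdon [21] give the exact law of the residuals, and the large deviations of that single case reduce to a random walk computation (Section 4.2). The new content here is the supremum over $A$.

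### 1.3 The main results

Set
$$\Lambda=\frac{4}{\sigma^2(4-\sigma^2)}\quad\text{if }\sigma^2<2,\qquad \Lambda=1\quad\text{if }\sigma^2\ge2.$$
For $1\le\ell\le\Lambda$ let $\omega_\ell$ be the equilibrium measure of $[0,1]\cup[\ell,\Lambda]$. Define $\mu(\ell)$ and $\beta(\ell)$ by
$$\mu(\ell)=\omega_\ell([\ell,\Lambda]),\qquad \frac{d\omega_\ell}{dx}\sim\frac{\beta(\ell)}{\pi\sqrt x}\quad\text{as }x\downarrow0 .$$
For $1<\ell<\Lambda$ and $Q(x)=x(x-1)(x-\ell)(x-\Lambda)$, the classical formula for two intervals gives
$$\frac{d\omega_\ell}{dx}=\frac{|x-\zeta|}{\pi\sqrt{|Q(x)|}},\qquad \int_1^\ell\frac{x-\zeta}{\sqrt{|Q(x)|}}\,dx=0,\qquad \beta(\ell)=\frac{\zeta}{\sqrt{\ell\Lambda}}.\tag{1.2}$$
Here $\zeta\to1$ as $\ell\to1$, and $\zeta\to\Lambda$ as $\ell\to\Lambda$. So $\mu$ and $\beta$ are continuous on $[1,\Lambda]$, with $\beta(1)=\Lambda^{-1/2}$, $\beta(\Lambda)=1$ and $\mu(\Lambda)=0$. Define
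$$\Phi_\sigma(s)=\min_{1\le\ell\le\Lambda}\big(1+s\mu(\ell)\big)^2\beta(\ell)\quad(0\le s<\infty),\qquad \Phi_\sigma(\infty)=1.$$

Shrinking a set increases its equilibrium measure on what remains, so $\beta(\ell)\ge\beta(1)$. Also $\mu(\ell)>0$ for $\ell<\Lambda$. Therefore $\Phi_\sigma$ is continuous and nondecreasing on $[0,\infty]$, and
$$\Phi_\sigma(0)=\sigma\sqrt{1-\sigma^2/4}\quad\text{if }\sigma^2<2,\qquad \Phi_\sigma\equiv1\quad\text{if }\sigma^2\ge2 .$$

**Theorem 1.1.** *Let $\epsilon=\epsilon_N\le1/2$ with $\log(1/\epsilon)=O(\log N)$. Let $k=k_N$ satisfy $N^{1-\gamma+\delta_0}\le k\le N^{1-\delta_0}$ for some fixed $\delta_0>0$, and suppose $k/\alpha\to s\in[0,\infty]$.*

1. ***Weighted norm.** As $N\to\infty$,*
$$\sup_{A,b}\mathbb P(\tau_{w,\epsilon}\ge k)=\exp\Big(-\big(\Phi_\sigma(s)+o(1)\big)\frac{\alpha^2k}{4N}\Big).$$
2. ***$\ell^2$ norm.** The same upper bound holds for $\tau_\epsilon$. The same lower bound holds if $\Phi_\sigma(s)=1$ or if $\epsilon\le N^{-1/2}$.*

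**Theorem 1.2.** *Fix $0<\epsilon\le1/2$ and $\vartheta>0$, and put*
$$\mathcal L_N=\log\sup_{A,b}\mathbb E\exp\Big(\vartheta\frac{\alpha^2}{4N}\tau_{w,\epsilon}\Big).$$
*Let $\vartheta_*=1$ if $\gamma\le1/2$, and $\vartheta_*=\Phi_\sigma(0)$ if $\gamma>1/2$.*

1. *If $\vartheta<\vartheta_*$, then $\mathcal L_N=O(N^\gamma)$.*
2. *If $\vartheta_*<\vartheta<1$, then $\mathcal L_N\sim\frac{\alpha^3}{4N}\max_{s\ge0}s(\vartheta-\Phi_\sigma(s))\asymp N^{3\gamma-1}$.*
3. *If $\vartheta>1$, then $\mathcal L_N\asymp N^{2\gamma}$.*

**Remark 1.3.** Take $k=\lceil N^{1-\lambda}\rceil$ with $0<\lambda<\gamma$. If $\gamma+\lambda<1$, which covers the whole range $\gamma\le1/2$ of [20], then in either norm
$$\sup_{A,b}\mathbb P(\tau\ge N^{1-\lambda})=\exp\big(-(c+o(1))N^{2\gamma-\lambda}\big).$$
This rate does not depend on the noise level. If $\gamma+\lambda>1$ and $\sigma^2<2$, the constant $c$ for the weighted norm drops to $c\,\sigma\sqrt{1-\sigma^2/4}$.

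**Remark 1.4.** By Jensen's inequality, Theorem 1.2(1) gives $\sup_{A,b}\mathbb E\exp(t\tau_{w,\epsilon}/N^{1-\gamma})\le e^{Ct}$ for each fixed $t>0$ and large $N$. This is the kind of bound suggested in [20, Remark 1.4]. In the critical scaling $\gamma=1/2$, the quantity $\log\sup_{A,b}\mathbb Ee^{t\tau_{w,\epsilon}}$ is $O(\sqrt N)$ for $0<t<c$ and of order $N$ for $t>c$.

**Remark 1.5.** The upper bounds remain valid if $b$ is chosen after $H$. We do not determine the rate for $k\asymp N^{1-\gamma}$ or $k\asymp N$, nor the $\ell^2$ rate for fixed $\epsilon$ when $\Phi_\sigma(s)<1$. Proposition 4.1 gives an upper bound in these cases.

## 2 Estimating the halting time

### 2.1 Outline of the proof

The spectrum of $H$ typically fills $[a,1]$, with $a\approx(\alpha/4N)^2$. Placing one eigenvalue at $ua<a$ has probability about $e^{-\alpha J(u)}$, where
$$J(u)=\int_u^1\frac{\sqrt{1-t}}{t}\,dt=2(\psi-\tanh\psi),\qquad u=\cosh^{-2}\psi .$$
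We set $J(u)=0$ for $u\ge1$.

Lemma 2.1 shows that a slow run forces $\sum_iJ(\lambda_i/a)$ to be large. This sum decreases when a positive semidefinite matrix is added, which is what makes the estimate uniform in $A$.

A matrix $A$ with $d$ large eigenvalues has two competing effects. It creates outliers in $(1,\Lambda]$, which use up iterations. It also replaces $\alpha$ by $\alpha+d$ at the lower edge, which makes small eigenvalues less likely. These effects give the two factors in $\Phi_\sigma$. For the lower bound we place eigenvalues at the quantiles of an equilibrium measure, and Lemma 2.2 shows that the algorithm then stagnates.

Potential theory was applied to superlinear convergence in [3], and bounds with a Green function term for each outlier appear in [2]. The use of bands in Lemma 2.1 follows the proof of the Totik–Widom bound in [8]. Lemma 2.2 uses two standard tools, discretized potentials and fast decreasing polynomials [22].

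For a finite union of intervals $E$ with equilibrium measure $\omega_E$, the Green function
$$g_E(x)=\int\log|x-y|\,d\omega_E(y)-\log\operatorname{cap}E$$
is nonnegative and vanishes on $E$. Below, $C$ and $c'$ denote positive constants independent of $N$, $k$ and $A$. "With high probability" means with probability $1-o(1)$.

### 2.2 A necessary condition for a slow run

**Lemma 2.1.** *Let $S\subset(0,\Lambda]$ be finite, $k\ge1$, $1\le\ell\le\Lambda$ and $0<a\le1/2$. Suppose that either $\ell=1$, or at most $k\mu(\ell)$ points of $S$ exceed $1$. If $\mathcal E_k(S)>\epsilon>0$, then*
$$\sum_{x\in S}J(x/a)\ge(1-Ca)\beta(\ell)k\sqrt a-\log(2/\epsilon),$$
*where $C$ is an absolute constant.*

*Proof.* The extremal polynomial $p$ equioscillates at points $z_0<\dots<z_k$ of $S$. So $P=p/\mathcal E_k(S)$ takes each value in $(-1,1)$ once in each interval $(z_{j-1},z_j)$, and nowhere else. Hence $F=P^{-1}([-1,1])$ consists of $k$ bands $F_j\subset[z_{j-1},z_j]$. As for any such polynomial preimage [8], $\omega_F(F_j)=1/k$ and
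$$kg_F(0)=\operatorname{arccosh}P(0)\le\log(2/\epsilon).\tag{2.1}$$

The function
$$f(z)=\sqrt{\frac{z-\ell}{(z-a)(z-1)(z-\Lambda)}},\qquad f(z)\sim1/z\ \text{ at }\infty,$$
is the Cauchy transform of a probability measure $\varpi$ on $[a,1]\cup[\ell,\Lambda]$. Then $d\varpi_0(y)=d\varpi(y)/(y|f(0)|)$ is also a probability measure. Put
$$v(x)=\log x-\int\log|x-y|\,d\varpi_0(y),\qquad\text{so that}\qquad v'(x)=-\frac{\operatorname{Re}f(x)}{x|f(0)|}.$$
Thus $v$ increases on $(0,a)$, equals a constant $v_0$ on $[a,1]$, decreases on $(1,\ell)$, and equals a constant $v_1$ on $[\ell,\Lambda]$. Let $u=(v_0-v)\mathbf 1_{(0,a)}$. This function is nonincreasing, and for $x<a$,
$$u(x)=\int_x^a\frac{f(y)}{f(0)}\frac{dy}{y}=2(1+O(a))\operatorname{arccosh}\sqrt{a/x}.\tag{2.2}$$

Since $g_F\ge0$, we have $g_F(0)\ge g_F(0)-\int g_F\,d\varpi_0=\int v\,d\omega_F$. On $F_j$,
$$v\ge v_0-u(z_{j-1})-(v_0-v_1)\mathbf 1_{z_j>1}.$$
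Write $\mu=\mu(\ell)$, and note that $v_0=v_1$ if $\ell=1$. Summing over the bands gives
$$kg_F(0)\ge k\big[(1-\mu)v_0+\mu v_1\big]-\sum_{x\in S}u(x).\tag{2.3}$$

The Green function associated with $\omega_\ell$ vanishes at $0$ and on the support of $\varpi_0$. Hence $\int v\,d\omega_\ell=0$, and the bracket in (2.3) equals $\int u\,d\omega_\ell$. By (1.2), (2.2) and $\int_0^1\operatorname{arccosh}(1/y)\,dy=\pi/2$, this is $2(1+O(a))\beta(\ell)\sqrt a$. With (2.1) we obtain
$$\log(2/\epsilon)\ge2(1-Ca)\beta(\ell)k\sqrt a-2(1+Ca)\sum_{x\in S,\,x<a}\operatorname{arccosh}\sqrt{a/x}.$$

Finally, replace $a$ by $ay^2$ and integrate over $0<y<1$. The lemma follows from the identity $\int_{\sqrt t}^12\operatorname{arccosh}(y/\sqrt t)\,dy=J(t)$. ∎

### 2.3 A sufficient condition for a slow run

Fix $E=[0,e_1]\cup[e_2,e_3]$ with $0<e_1<e_2<e_3<\Lambda$, and fix $\delta,c_1>0$. Put $h=N^{-c_1}$ and $K=\lceil(1+\delta)k\rceil$. Define the *nodes*
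$$y_j=\min\{y:\omega_E([0,y])=j/K\},\qquad 1\le j\le K.$$

**Lemma 2.2.** *There is a constant $D$ such that the following holds for large $N$ and $k\ge\log^2N$. Suppose that*

- *the $N$ eigenvalues of $M>0$ are at mutual distance at least $N^{-4}$, and the smallest is $x_0\le N^{-D}$;*
- *$M$ has further distinct eigenvalues $x_1,\dots,x_K$ with $|x_j/y_j-1|\le4h$;*
- *the components of $b$ in an orthonormal eigenbasis satisfy $|b_i|^2\ge N^{-3}$, and the component belonging to $x_0$ satisfies $|b_0|^2\ge2/N$.*

*Then $\tau_{w,1/2}(M,b)\ge k$ and $\tau_{N^{-1/2}}(M,b)\ge k$.*

*Proof.* Constants in this proof do not depend on $D$. We first bound
$$\Pi_j=\prod_{1\le i\le K,\ i\ne j}|1-x_j/x_i|$$
from below. The density of $\omega_E$ has inverse square root singularities at the endpoints of $E$ and no others. So the discrepancy
$$\mathcal D(y)=\#\{1\le i\le K:x_i\le y\}-K\omega_E([0,y])$$
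satisfies $|\mathcal D(y)|\le1+CK\sqrt{hy}$. It vanishes for $y\ge\Lambda$.

Let $\varphi(y)=\log\max(|y-x_j|,N^{-4})-\log\max(y,N^{-4})$. Then
$$\log\Pi_j\ge\sum_{i=1}^K\varphi(x_i)=K\int\varphi\,d\omega_E-\int_0^\Lambda\mathcal D\,\varphi'\,dy .$$
The first term on the right is at least $Kg_E(x_j)-CKN^{-2}\ge-1$. For the second, use $\int_0^{2x_j}|\varphi'|\le C\log N$, and $|\varphi'(y)|\le2x_j/y^2$ for $y\ge2x_j$. This gives
$$\Pi_j\ge N^{-C}e^{-n\sqrt{x_j/\Lambda}},\qquad n=\lceil CK\sqrt h\log N\rceil.\tag{2.4}$$

We cancel the exponential factor with a polynomial of low degree. Let $q_i$ be the Chebyshev polynomial of degree $n$ for $[4^{-i}\Lambda,\Lambda]$, normalized by $q_i(0)=1$. It is bounded by $1$ on $[0,\Lambda]$ and by $2\exp(-2^{1-i}n)$ on its own interval. So $q=\prod_{1\le i\le\lceil\log_2n\rceil}q_i$ satisfies
$$|q(x)|\le\min\big(1,\,3e^{-n\sqrt{x/\Lambda}}\big)\quad\text{on }[0,\Lambda],\qquad \deg q=o(k).\tag{2.5}$$

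Let $r=p(M)b$ be any of $r_1,\dots,r_k$. Since $\|r\|_{w^{-1}}^2\le\|r_0\|_{w^{-1}}^2\le1/x_0$, we have $|p(x_j)|^2\le\Lambda N^3/x_0$. The degree of $pq$ is at most $K$, so Lagrange interpolation at $x_0,\dots,x_K$ gives
$$1=(pq)(0)\le|p(x_0)|\prod_{j=1}^K\Big(1-\frac{x_0}{x_j}\Big)^{-1}+\sum_{j=1}^K\frac{x_0\,|p(x_j)q(x_j)|}{(x_j-x_0)\Pi_j}.$$
By (2.4) and (2.5) the sum is at most $N^C\sqrt{x_0}$. For large $D$ it follows that $|p(x_0)|\ge1-o(1)$. Hence $\|r\|_{\ell^2}^2>1/N$ and $\|r\|_{w^{-1}}^2\ge(1-o(1))|b_0|^2/x_0$. On the other hand,
$$\|r_0\|_{w^{-1}}^2\le|b_0|^2/x_0+N^4=(1+o(1))|b_0|^2/x_0 .$$
So neither stopping criterion is met in the first $k$ steps. ∎

## 3 The Laguerre unitary ensemble

Throughout this section $0\le d=O(\alpha)$, and $Y$ is an $N\times d$ standard complex Gaussian matrix independent of $X$. Put
$$H_d=H+YY^*/\nu,\qquad \alpha_d=\alpha+d,\qquad a_d=\frac{\alpha_d^2}{\nu(\nu+2d)}\sim\Big(\frac{\alpha_d}{4N}\Big)^2 .$$
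We write $\lambda_i^\downarrow$ for the $i$th largest eigenvalue. We use two standard facts: $\|H\|\to1$ in probability, and $\|Y^*Y/N-I\|=O(\sqrt{\alpha/N})$ with high probability.

### 3.1 Kernel estimates

**Lemma 3.1.** *The numbers $u_i=\lambda_i(H_d)/a_d$ satisfy*
$$\mathbb E\sum_{u_i<1}e^{\alpha_dJ(u_i)}\le\frac{\alpha_d}{2},\qquad \mathbb E\exp\Big(\alpha_d\sum_iJ(u_i)\Big)\le e^{\alpha_d/2}.$$

*Proof.* Replacing $(\alpha,\nu)$ by $(\alpha_d,\nu+2d)$, we may take $d=0$. The eigenvalues of $XX^*$ form a determinantal process with kernel $\mathcal K(x,y)=\sum_{j<N}\phi_j(x)\phi_j(y)$, where the $\phi_j$ are the orthonormal Laguerre functions. The Hille–Hardy formula [15, §18.18] reads
$$\sum_{j\ge0}\phi_j(x)^2z^j=\frac{z^{-\alpha/2}}{1-z}\exp\Big(-x\frac{1+z}{1-z}\Big)I_\alpha\Big(\frac{2x\sqrt z}{1-z}\Big),\qquad 0<z<1 .$$
The diagonal $\mathcal K(x,x)$ is at most $z^{-N}$ times this sum.

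Take $z=e^{-2t}$ and $y=\sinh t\ge t$. The expansion $\sum_{n\in\mathbb Z}I_n(\xi)e^{2n\psi}=e^{\xi\cosh2\psi}$ shows that $I_\alpha(\xi)\le e^{\xi\cosh2\psi-2\alpha\psi}$. So for all $y,\psi>0$,
$$\mathcal K(x,x)\le\frac1{2y}\exp\Big(\frac{\nu y}2+\frac{2x\sinh^2\psi}{y}-2\alpha\psi\Big).$$
For $u=\nu x/\alpha^2<1$, choose $\cosh^{-2}\psi=u$ and $y=2\alpha\nu^{-1}\tanh\psi$. Then
$$\mathcal K(x,x)\,dx\le\frac{\alpha}{4\sqrt{1-u}}\,e^{-\alpha J(u)}\,du ,$$
which proves the first claim. For the second, apply
$$\mathbb E\prod_i(1+\chi(\lambda_i))=\det(I+\sqrt\chi\,\mathcal K\sqrt\chi)\le\exp\int\chi(x)\mathcal K(x,x)\,dx$$
with $\chi(x)=e^{\alpha J(u)}-1\ge0$. ∎

**Lemma 3.2.** *Let $0<t\le1$, and let the deterministic matrix $B\ge0$ have at least $d$ eigenvalues in $[t/2,\infty)$. For large $N$,*
$$\mathbb E\exp\Big(\alpha_d\sum_iJ\Big(\frac{\lambda_i(B+H)}{ta_d}\Big)\Big)\le2e^{\alpha_d/2}.$$

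*Proof.* We have $B+H\ge t(P/2+H)$ for an orthogonal projection $P$ of rank $d$. The law of the spectrum of $P/2+H$ does not depend on $P$. Fix $Y$ with $\|Y\|^2\le\nu/2$, and let $P$ project onto its range. Then $P/2+H\ge H_d$. Such $Y$ have probability at least $1/2$ and $J$ is nonincreasing, so the claim follows from Lemma 3.1. ∎

### 3.2 Eigenvalue locations

The next lemma is a quantitative Marchenko–Pastur law. Its proof combines ideas from [13] and [19].

**Lemma 3.3.** *Let $n\in\{N-d,N\}$, and let $W$ be an LUE matrix with an $n\times(n+\alpha_d)$ factor. With high probability, for all $x>0$, the number of eigenvalues of $W/\nu$ in $[0,x]$ is*
$$\mathcal N_d(x)+O\big(\sqrt N\log N+\sqrt{\alpha Nx}\big),\qquad \mathcal N_d(x)=\frac\nu{2\pi}\int_0^x\frac{\sqrt{((1-y)(y-a_d))_+}}{y}\,dy .$$

*Proof.* By [16], $W$ has the spectrum of $LL^T$, where $L$ is bidiagonal with independent entries. The squares of the entries are Gamma variables of shapes $j+\alpha_d$ (diagonal) and $j-1$ (subdiagonal), for $j=n,\dots,1$. With high probability each entry is within $\log N$ of the square root of its shape.

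Cut $L$ into the blocks $i^2\le j<(i+1)^2$. This is a change of rank $O(\sqrt N)$. In each block replace the entries by $\sqrt{i^2+\alpha_d}$ and $i$. This is a change of norm $O(\log N)$. Up to $O(1)$ in the counting function, the singular values of a constant block are $|\sqrt{i^2+\alpha_d}+ie^{\mathrm i\phi}|$ at equally spaced $\phi\in[0,\pi]$.

Hence, up to a shift $O(\log N)$ and an additive error $O(\sqrt N)$, the singular values of $L$ are counted by the image of $dj\,d\phi/\pi$ on $[0,n]\times[0,\pi]$ under $|\sqrt{j+\alpha_d}+\sqrt je^{\mathrm i\phi}|$. In the squared variable $x$, this measure has density
$$\int_0^n\frac{\mathbf 1_{4jx>(x-\alpha_d)^2}\,dj}{\pi\sqrt{4jx-(x-\alpha_d)^2}}=\frac{\sqrt{(4nx-(x-\alpha_d)^2)_+}}{2\pi x}.$$
In the variable $\sqrt x$ the density is at most $\sqrt N$, so the shift costs $O(\sqrt N\log N)$.

Now put $x=\nu y$. For $y\ge a_d/2$ the expression under the root differs from $\nu^2(1-y)(y-a_d)$ by $O(\alpha Ny)$. For $y<a_d/2$ both are negative. This accounts for the remaining error. ∎

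Let $\rho(\theta)=\theta^2/(\theta-1/4)$ for $\theta\ge1/2$, and $\rho(\theta)=1$ otherwise. Note that $\Lambda=\rho(\sigma^{-2})$. This function describes the outlier transition of [1, 4]. For growing rank we follow Huang's argument [18].

**Lemma 3.4.** *Fix $\delta>0$ and put $c_0=(1-\gamma)/5$. Let $B\ge0$ be deterministic, of norm $O(1)$ and rank $O(\alpha)$, with eigenvalues $\theta_1\ge\theta_2\ge\cdots$. With high probability, uniformly in $B$,*
$$\big|\max(\lambda_i^\downarrow(B+H),1+\delta)-\max(\rho(\theta_i),1+\delta)\big|\le N^{-c_0}\quad\text{for all }i.$$

*Proof.* Let $x$ range over $[1+\delta,C]$. With high probability $\|H\|\le1+\delta/2$ and, by Lemma 3.3,
$$N^{-1}\operatorname{tr}(x-H)^{-1}=G(x)+O(\sqrt{\alpha/N}),\qquad G(x)=2\big(1-\sqrt{1-1/x}\big).$$
Condition on such a spectrum. For a fixed unit vector $u$, concentration on the sphere shows that $u^*(x-H)^{-1}u$ is within $N^{-2c_0}$ of the normalized trace, except with probability $C\exp(-c'N^{1-4c_0})$.

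Since $1-4c_0>\gamma$, we may take a union bound over a grid in $x$ and a net of size $e^{O(\alpha)}$ in the unit sphere of the range of $B$. It follows that
$$\lambda_i^\downarrow\big(B^{1/2}(x-H)^{-1}B^{1/2}\big)=\theta_iG(x)+O(N^{-2c_0}).$$
The left side exceeds $1$ exactly when $\lambda_i^\downarrow(B+H)>x$. To conclude, note that $G(1)=2$, that $\theta G(\rho(\theta))=1$ for $\theta\ge1/2$, and that $(\log G)'\le-c'$ on $[1+\delta,C]$. ∎

**Lemma 3.5.** *Let $B\ge0$ be deterministic, and suppose $\mathbb P(\lambda^\downarrow_{j+1}(B+H)\le x)\ge1/2$. Then for $x'>x$ and $m\ge1$,*
$$\mathbb P\big(\lambda^\downarrow_{j+m}(B+H)>x'\big)\le\exp\big(-\nu m(\sqrt{x'}-\sqrt x)^2\big).$$

*Proof.* Let $s_1\ge s_2\ge\cdots$ be the singular values of $[B^{1/2},\nu^{-1/2}X]$. By Mirsky's inequality, $(\sum_{i>j}(s_i-\sqrt x)_+^2)^{1/2}$ is a $\nu^{-1/2}$-Lipschitz function of $X$. It has median $0$, and on the event in question it exceeds $\sqrt m(\sqrt{x'}-\sqrt x)$. Apply Gaussian concentration. ∎

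## 4 Tail bounds

### 4.1 An upper bound for every matrix

**Proposition 4.1.** *For every $\eta>0$ there is $C$ such that, for large $N$ and all $k\ge1$, $0<\epsilon<1$ and $0\le A\le I$,*
$$\mathbb P\big(\mathcal E_k(A+\sigma^2H)>\epsilon\big)\le\exp\Big(C\alpha\log\frac2\epsilon-\big(\Phi_\sigma(k/\alpha)-\eta\big)\frac{\alpha^2k}{4N}\Big).$$

*Proof.* The claim is trivial unless $N/\alpha\le k<N$. Put $B=\sigma^{-2}A$ and $M=B+H$. Fix a small $\delta>0$ and then a large $R$. Let $m=\lceil\delta k\rceil$ and $k'=k-m$. We choose parameters $d,t,T,\ell$ in two cases.

*Case 1: $B$ has more than $R\alpha$ eigenvalues above $\delta$.* Take $d=\lfloor R\alpha\rfloor$, $t=2\delta$, $T=\sigma^{-2}+3$ and $\ell=\Lambda$. With high probability $\|M\|\le T-1$.

*Case 2: otherwise.* Let $d\le R\alpha$ be the number of eigenvalues of $B$ above $1/2$. Take $t=1$ and $T=1+4\delta$. If $d/k'\le\mu(1)$, choose $\ell$ with $\mu(\ell)=d/k'$; if not, take $\ell=1$. Either way $d\ge k'\mu(\ell)$. Set the eigenvalues of $B$ in $[0,\delta]$ to zero, which changes $B$ by at most $\delta$ in norm, and apply Lemma 3.4. With high probability,
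$$\lambda_1^\downarrow(M)\le(1+3\delta)\Lambda,\qquad \lambda_{d+1}^\downarrow(M)\le1+3\delta .$$

In both cases let $S$ be the spectrum of $M/T$ with its $m$ largest points removed. By Lemma 3.5, outside an event of probability $2e^{-c'Nk}$, the set $S$ meets the location hypotheses of Lemma 2.1 for $k'$ and $\ell$. This exceptional probability is negligible because $\alpha=o(N)$.

Multiplying a polynomial by $1-x/\lambda$ for each removed point $\lambda$ shows that $\mathcal E_k(M)\le\mathcal E_{k'}(S)$. Apply Lemma 2.1 with $a=ta_d/T$. Off the exceptional event, $\mathcal E_k(M)>\epsilon$ implies
$$\sum_iJ\Big(\frac{\lambda_i(M)}{ta_d}\Big)\ge(1-o(1))\,\beta(\ell)\sqrt{t/T}\;\frac{k'\alpha_d}{4N}-\log\frac2\epsilon .$$
By Lemma 3.2 and Markov's inequality, this has probability at most
$$\exp\Big(C\alpha\log\frac2\epsilon-(1-o(1))\,\beta(\ell)\sqrt{t/T}\,\Big(1+\frac d\alpha\Big)^2\frac{\alpha^2k'}{4N}\Big).$$

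In Case 1 the coefficient of $\alpha^2k/4N$ exceeds $1\ge\Phi_\sigma$ once $R$ is large. In Case 2,
$$\beta(\ell)(1+d/\alpha)^2\ge\Phi_\sigma(k'/\alpha)\ge(k'/k)^2\,\Phi_\sigma(k/\alpha),$$
and it suffices to take $\delta$ small. ∎

### 4.2 A lower bound from the zero matrix

**Proposition 4.2.** *For every $\eta>0$ there is $\delta>0$ such that, for $A=0$, large $N$ and $(N/\alpha)\log^2N\le k\le\delta N$,*
$$\mathbb P(\tau_{1/2}\ge k,\ \tau_{w,1/2}\ge k)\ge\exp\Big(-(1+\eta)\frac{\alpha^2k}{4N}\Big).$$

*Proof.* Take $M=XX^*$. The Cholesky factor of its Lanczos matrix has independent entries. Their squares are Gamma variables $\xi_j$ (diagonal) and $\xi_j'$ (subdiagonal), of shapes $N+\alpha-j$ and $N-1-j$. By [21, Theorems 1.1 and 1.2] and [17],
$$\|r_j\|_{\ell^2}^2=\prod_{i<j}\frac{\xi_i'}{\xi_i},\qquad \|r_j\|_{w^{-1}}^2-\|r_{j+1}\|_{w^{-1}}^2=\frac{\|r_j\|_{\ell^2}^2}{\xi_j}.$$

Let $K=\lceil(1+\delta)k\rceil$ and $u=(1+\delta)(\alpha+1)/2$. Define a law $\mathbb Q$ by lowering the shape of $\xi_j$ by $u$ and raising that of $\xi_j'$ by $u$, for each $j\le K$. Each change contributes $\frac12u^2(\log\Gamma)''$, evaluated at an intermediate shape, to the relative entropy. Thus
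$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P)\le(1+C\delta)\frac{\alpha^2k}{4N},$$
with $C$ absolute.

Under $\mathbb Q$, the first $K$ increments of $S_j=\log\|r_j\|_{\ell^2}^2$ are independent. They have mean at least $v=\delta\alpha/2N$ and variance $O(1/N)$. The Hájek–Rényi inequality shows that
$$|S_j-\mathbb E_{\mathbb Q}S_j|\le\log2+\delta vj/8\quad\text{for all }j\le K,$$
except with probability $\sum_jO(1/N)(\log2+\delta vj/8)^{-2}=O(1/\alpha)$. With high $\mathbb Q$-probability we also have $\xi_j\in[N/4,4N]$ for all $j\le K$. Call the intersection of these events $\mathcal A$.

On $\mathcal A$ we have $S_j\ge-\log2$, so $\tau_{1/2}\ge k$. Moreover $S_K-S_j\ge\delta vk/2-2\log2\gg\log N$ for $j\le k$. Therefore
$$\|r_k\|_{w^{-1}}^2\ge\frac{e^{S_K}}{\xi_K}\ge\sum_{j<k}\frac{e^{S_j}}{\xi_j}=\|r_0\|_{w^{-1}}^2-\|r_k\|_{w^{-1}}^2,$$
so $\tau_{w,1/2}\ge k$. The entropy inequality $\log\mathbb P(\mathcal A)\ge-(\mathrm{KL}+\log2)/\mathbb Q(\mathcal A)$ finishes the proof. ∎

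### 4.3 A lower bound from matrices of low rank

**Proposition 4.3.** *Let $\sigma^2<2$, $1<\ell<\Lambda$ and $\eta>0$. Let $k$ be as in Theorem 1.1, with $s<\infty$, and let $b$ be a unit vector. For large $N$ there is a deterministic $0\le A\le I$ of rank $O(k)$ such that*
$$\mathbb P\big(\tau_{w,1/2}\ge k,\ \tau_{N^{-1/2}}\ge k\big)\ge\exp\Big(-\big[(1+s\mu(\ell))^2\beta(\ell)+\eta\big]\frac{\alpha^2k}{4N}\Big).$$

*Proof.* The hypotheses force $\gamma>1/2$.

**Step 1: the construction.** Fix a small $\delta>0$. Use the notation of Section 2.3 with
$$E=[0,1-\delta]\cup[\ell,\Lambda-\delta],\qquad c_1=\tfrac1{10}\min(1-\gamma,\gamma-\tfrac12).$$
Let $\mu_\delta$ and $\beta_\delta$ be the analogues of $\mu(\ell)$ and $\beta(\ell)$ for $\omega_E$. They converge to $\mu(\ell)$ and $\beta(\ell)$ as $\delta\to0$.

There are $d=K\mu_\delta+O(1)$ nodes in the upper interval of $E$. Write them as $\rho(\theta_1),\dots,\rho(\theta_d)$. The $\theta_i$ lie in a fixed compact subset of $(1/2,\sigma^{-2})$. Put
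$$\Theta=\operatorname{diag}(4\theta_i)\ge I,\qquad B=Y\Theta Y^*/\nu,\qquad M=B+H,\qquad a=a_d .$$

We have $M=ZZ^*$ for $Z=\nu^{-1/2}[X,Y\Theta^{1/2}]$. Write $Z=V\operatorname{diag}(\sqrt{\lambda_i})U^*$, with $\lambda_0<\dots<\lambda_{N-1}$ and uniformly random phases. The matrix $V$ is Haar distributed and independent of $(\lambda,U)$. With respect to Lebesgue measure times the invariant measure on frames, $(\lambda,U)$ has density proportional to
$$\prod_{i<j}(\lambda_j-\lambda_i)^2\prod_i\lambda_i^{\alpha_d}e^{-t_i\lambda_i},\qquad t_i=\nu\,\big(U^*(I\oplus\Theta^{-1})U\big)_{ii}\in[0,\nu].\tag{4.1}$$

The norm $\|B\|$ equals the norm of the lower right $d\times d$ block of $U\operatorname{diag}(\lambda_i)U^*$. So it is a function of $(\lambda,U)$, and it does not increase when eigenvalues are lowered with $U$ fixed.

**Step 2: a typical event.** Let $\mathcal G$ be the set of $(\lambda,U)$ with the following properties.

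- (a) $\|B\|\le\sigma^{-2}$, and the $d$ largest eigenvalues are within $h$ of the $d$ largest nodes, in order.
- (b) $\lambda_0\ge(1-h)a$, and $|\#\{i:\lambda_i\le x\}-\mathcal N_d(x)|\le h^2N\sqrt x$ for $a\le x\le1$.
- (c) All gaps between eigenvalues are at least $N^{-4}$.

We show that $\mathbb P(\mathcal G)\to1$. The nonzero eigenvalues of $B$ are $\theta_i+O(\sqrt{\alpha/N})$ with high probability. So (a) follows from Lemma 3.4, conditionally on $Y$.

For (b), note that $M\ge H_d$. Lemma 3.1 then gives
$$\mathbb P(\lambda_0<(1-h)a)\le\alpha_de^{-\alpha_dJ(1-h)}\to0 .$$
The counting function of $M$ lies between that of $H_d$ and that of the compression of $H$ to $(\operatorname{ran}Y)^\perp$. Lemma 3.3 applies to both. Its error is $o(h^2N\sqrt x)$ for $x\ge a$, by the choice of $c_1$.

For (c), add the same number from $[0,1/(\nu N)]$ to each of $\lambda_j,\dots,\lambda_{N-1}$. This lowers (4.1) by at most a factor $e$. Hence the density of $\lambda_j-\lambda_{j-1}$ is at most $e\nu N$, and a union bound gives (c).

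Property (b) has the following consequence. For $a\le x\le1-\delta$, the cell $(x,(1+h)x]$ contains at least $c'h^{3/2}N\sqrt x$ eigenvalues. This is much more than the total number $O(K\sqrt x)$ of nodes below $(1+h)x$.

**Step 3: filling the gap below the spectrum.** Let $m$ be the number of nodes below $(1-2h)a$. Then
$$m\sim\frac2\pi\beta_\delta K\sqrt a\asymp\frac{k\alpha}N,\qquad \log N=o(m),\qquad m\log N=o(\alpha).\tag{4.2}$$
On $\mathcal G$, the eigenvalues $\lambda_0,\dots,\lambda_m$ lie in $[(1-h)a,(1+h)a]$. Take $D\geq4$ from Lemma 2.2. Let $\mathcal G'$ consist of all points obtained from points of $\mathcal G$ by replacing these eigenvalues with
$$x_0\in[\tfrac12N^{-D},N^{-D}],\qquad x_i\in[y_i,\,y_i+N^{-4}]\quad(1\le i\le m).$$

The nodes are at distance at least $c'K^{-2}$ from each other and from $0$, so (c) persists on $\mathcal G'$. By Step 1, so does (a).

Each remaining node in $[0,1-\delta]$ can be matched with its own unmoved eigenvalue in the same cell $((1+h)^ia,(1+h)^{i+1}a]$. For the nodes in $[(1-2h)a,a]$ we use the cell with $i=0$. Hence $M$ satisfies both spectral hypotheses of Lemma 2.2 on $\mathcal G'$.

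The vector $V^*b$ is uniform on the sphere and independent of $(\lambda,U)$. It satisfies the last hypothesis of that lemma with probability $e^{-2}+o(1)$. Therefore the halting times of $M$ satisfy
$$\mathbb P\big(\|B\|\le\sigma^{-2},\ \tau_{w,1/2}\ge k,\ \tau_{N^{-1/2}}\ge k\big)\ge c'\,\mathbb P(\mathcal G').\tag{4.3}$$

**Step 4: the cost of the move.** Fix $U$ and $\lambda_{m+1},\dots,\lambda_{N-1}$. The fiber of $\mathcal G$ has volume at most $1$. If it is nonempty, the fiber of $\mathcal G'$ has volume $\frac12N^{-D-4m}$. Passing from the first fiber to the second multiplies (4.1) by at least $N^{-4m(m+1)}e^\Xi$, where
$$\Xi=\sum_{i=0}^m\Big[\alpha_d\log\frac{x_i}{(1+h)a}+2\sum_{j>m}\log\frac{\lambda_j-x_i}{\lambda_j-(1-h)a}\Big].$$

The term $i=0$ is at least $-C\alpha\log N=-o(m\alpha)$. For $1\le i\le m$ we have $\sqrt{x_i/a}=(1+o(1))i/m$, uniformly. By (b), uniformly on $\mathcal G$,
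$$\frac1{\alpha_d}\sum_{j>m}\delta_{\lambda_j/a}\longrightarrow\frac{\sqrt{u-1}}{2\pi u}\,du\quad\text{vaguely on }(1,\infty).$$
Every term of the inner sum in $\Xi$ is nonnegative. So we may restrict $\lambda_j/a$ to a compact subset of $(1,\infty)$, pass to the limit, and then exhaust $(1,\infty)$. This gives
$$\frac{\Xi}{m\alpha_d}\ge\int_0^1\Big[\log y^2+2\int_1^\infty\log\Big(\frac{u-y^2}{u-1}\Big)\frac{\sqrt{u-1}}{2\pi u}\,du\Big]dy-o(1).$$

The bracket equals $-J(y^2)$, because
$$\int_1^\infty\frac{\sqrt{u-1}}{2\pi u(u-t)}\,du=\frac{1-\sqrt{1-t}}{2t},\qquad 0<t<1 .$$
Also $\int_0^1J(y^2)\,dy=\pi/2$. With (4.2) we obtain
$$\log\mathbb P(\mathcal G')\ge-(1+o(1))\frac\pi2m\alpha_d=-(1+o(1))\,\beta_\delta\Big(1+\frac{K\mu_\delta}\alpha\Big)^2\frac{\alpha^2K}{4N}.$$

Since $B$ is independent of $H$, (4.3) shows that some deterministic value $A=\sigma^2B\le I$ gives probability at least $c'\mathbb P(\mathcal G')$. Taking $\delta$ small completes the proof. ∎

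### 4.4 Proofs of the main results

*Proof of Theorem 1.1.* The upper bounds follow from (1.1) and Proposition 4.1, since $\alpha\log N=o(\alpha^2k/N)$.

If $\Phi_\sigma(s)=1$, Proposition 4.2 gives the lower bound in both norms. Otherwise $\sigma^2<2$ and $s<\infty$. By continuity, $\Phi_\sigma(s)$ is the infimum of $(1+s\mu(\ell))^2\beta(\ell)$ over $1<\ell<\Lambda$, and Proposition 4.3 applies. In each case we use that halting times are nonincreasing in $\epsilon$. ∎

*Proof of Theorem 1.2.* Put $t=\vartheta\alpha^2/4N$. Since $\mathbb Ee^{t\tau}\le1+\sum_{k=1}^Ne^{tk}\mathbb P(\tau\ge k)$, Proposition 4.1 gives, for each $\eta>0$,
$$\mathcal L_N\le C\alpha+\frac{\alpha^3}{4N}\sup_{s\ge0}s\big(\vartheta+\eta-\Phi_\sigma(s)\big).\tag{4.4}$$
If $\vartheta<1$ and $\eta$ is small, the supremum can be restricted to a fixed bounded interval of $s$, because $\Phi_\sigma(s)\to1$.

(1) If $\gamma\le1/2$, then $\alpha^3/N=O(\alpha)$. If $\gamma>1/2$, the supremum in (4.4) vanishes for small $\eta$.

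(2) Here $\gamma>1/2$, so $\alpha=o(\alpha^3/N)$. Letting $\eta\to0$ in (4.4) gives the upper bound. The maximum of $s(\vartheta-\Phi_\sigma(s))$ is positive and is attained at some $s>0$. For the lower bound, use $\mathbb Ee^{t\tau}\ge e^{tk}\mathbb P(\tau\ge k)$ and Theorem 1.1 with $k=\lceil s\alpha\rceil$.

(3) The upper bound follows from $\tau\le N$. For the lower bound, use Proposition 4.2 with $1+\eta<\vartheta$ and $k=\lfloor\delta N\rfloor$. ∎
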